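# WHEN OVERRELAXATION ACCELERATES: SEMIDEFINITE MATRICES AND ELLIPTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper is about the speed of successive overrelaxation (SOR) on consistent linear systems

$$(1)\qquad Ax=b,\quad b\in R(A),$$

in which $A\ne0$ is Hermitian positive semidefinite (HPSD) of order $n$. Keller [1965] and Schreiber [1982] determined when the iteration converges. The reason for using it, however, is the square-root law of Young [1954]: for a consistently ordered, positive definite matrix, a good relaxation factor cuts the number of sweeps to about the square root of the number needed by Gauss–Seidel. We ask when this law holds without consistent ordering, and whether it can be made to hold by renumbering the unknowns.

We write $R(\cdot)$ and $N(\cdot)$ for range and null space, $A^+$ for the generalized inverse, and $\|x\|_A=(Ax,x)^{1/2}$. Given a block partition, let $A=D-L-L^*$, with $D$ block diagonal and $L$ strictly block lower triangular. The diagonal blocks may be singular. Point SOR is the case of blocks of order one. A sweep multiplies the error by

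$$T=I-B^+A,\qquad B=\omega^{-1}D-L.$$

**Theorem 1 [Schreiber [1982]]:** The matrices $A$, $L$ and $L^*$ vanish on $N(D)$. If $0<\omega<2$, then $B^+A$ is an R-matrix, meaning that it has the same rank as its square. Moreover,

$$\mathbb C^n=R(B^+A)\oplus N(A),$$

and the powers of $T$ tend to zero on the first summand.

**Definition:** For $0<\omega<2$, $\tau(A,\omega)$ is the least $\nu$ such that $\|T^\nu x\|_A\le\frac12\|x\|_A$ for all $x$. Its minimum over $\omega$ is $\tau^*(A)$.

Thus $j\tau$ sweeps reduce every error by $2^{-j}$, and the asymptotic convergence factor is at most $2^{-1/\tau}$. Let $\lambda$ and $\Lambda$ be the smallest and largest positive eigenvalues of $D^+A$. We shall see that Gauss–Seidel has $\tau\ge1/(4\lambda)$. By the square-root law we mean $\tau^*=O(\lambda^{-1/2})$.

Our first result is a criterion in terms of the skew-Hermitian part of $B$. On any family with $\Lambda$ bounded, it is necessary and sufficient for the law to hold uniformly for the matrices $A$ together with their shifts $A+\delta D$, $\lambda\le\delta\le\Lambda$ (Theorem 2).

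We then consider real, symmetric, semidefinite elliptic systems of order $2m$ in $d$ variables, with bounded measurable coefficients. The discretization is conforming and has a stable local basis of width $h$, as do standard finite elements on quasi-uniform unstructured meshes. Here $\lambda$ is of order $h^{2m}$, and no ordering makes $\tau^*$ of smaller order than $h^{-m}$. We construct an ordering for which point SOR satisfies

$$(2)\qquad \tau^*=\begin{cases}O(h^{-m}),&m<d,\\ O(h^{-m}\log(1/h)),&m=d,\\ O(h^{d-2m}),&m>d\end{cases}$$

(Theorem 3). The logarithm is absent if each basis function has just one nonzero component. Hence the square-root law can be attained for plates, and for elasticity in two and three dimensions. We give examples of both kinds in which the customary ordering fails for every $\omega$.

The exponents in (2) are best possible for this class: whenever $m>d$, there is a discretized system for which every ordering needs order $h^{d-2m}$ sweeps (Theorem 4). If a well-conditioned local change of basis is allowed, the law can be attained for all $m$ and $d$ (Theorem 5).

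Earlier extensions of Young's theory include that of Kahan [1958] to Stieltjes matrices. The law is also known under the sufficient condition $(\frac12D-L)D^{-1}(\frac12D-L^*)\le cA$; see Hackbusch [1994]. Garabedian [1956] interpreted SOR as a damped wave equation, and Adams, LeVeque and Young [1988] analyzed the nine-point Laplacian. Parter [1959] treated the biharmonic difference equation using blocks of two whole grid lines. The study of SOR for finite element matrices goes back to Fix and Larsen [1971]. For general matrices, Oswald [1994] and Oswald and Zhou [2017] give bounds proportional to $1/\lambda$, and the latter paper uses reordering to remove logarithmic factors. To our knowledge, neither a converse such as Theorem 2(iii) nor the classification (2) has been published.

## 2. Main Results

We begin with estimates that hold for every HPSD matrix, and afterwards apply them to elliptic problems. Write

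$$(3)\qquad B=\varepsilon D+\tfrac12A+S,\qquad \varepsilon=\frac1\omega-\frac12,\qquad S=\tfrac12(L^*-L).$$

As $\omega$ ranges over $(0,2)$, $\varepsilon$ ranges over $(0,\infty)$. Only the skew-Hermitian matrix $S$ depends on the ordering. Define

$$(4)\qquad \mu(\delta)=\max_{Dx\ne0}\frac{|(Sx,x)|}{((A+\delta D)x,x)},\qquad \gamma=2\sup_{\delta\ge\lambda}\sqrt\delta\,\mu(\delta),\qquad \Gamma=\gamma+\tfrac12\sqrt\Lambda .$$

The supremum may be taken over $\lambda\le\delta\le\Lambda$, since $\sqrt\delta/((A+\delta D)x,x)$ decreases for $\delta\ge\Lambda$. If $|(Sx,x)|\le c\|x\|_D\|x\|_A$ for all $x$, then $\gamma\le c$.

By Theorem 1 we may restrict all these matrices to $R(D)$, where $B$ is nonsingular, and make the congruence with $D^{-1/2}$. This changes none of $\tau,\lambda,\Lambda,\mu$. In Lemmas 1–3 we therefore take $D=I$. The space $W=R(B^{-1}A)$ is invariant under $T$, and $\|\cdot\|_A$ is a norm on it. In computing $\tau$ it suffices to consider errors in $W$.

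The first lemma turns a bound on Rayleigh quotients, of the kind Kahan used for eigenvalues, into a bound on powers. Its last step is a discrete form of the resolvent argument of Wei [2021].

**Lemma 1:** If $|(Bx,x)|^2\le M\varepsilon\|x\|^2\|x\|_A^2$ for all $x\in W$, then $\tau(A,\omega)\le8M$.

**Proof:** Since $Ax=B(I-T)x$ and $B+B^*-A=2\varepsilon I$,

$$(5)\qquad \|x\|_A^2-\|Tx\|_A^2=2\varepsilon\|(I-T)x\|^2 .$$

Let $|z|=1$ and $y\in W$, and let $x=(z-T)^{-1}(I-T)y$, the inverse being taken on $W$. Then $(zB-(B-A))x=Ay$. Suppose $x\ne0$, and put $\beta=(Bx,x)$ and $\beta'=((B-A)x,x)$. By (3),

$$|\beta|^2-|\beta'|^2=2\varepsilon\|x\|^2\|x\|_A^2.$$

Therefore

$$\|y\|_A\|x\|_A\ge|z\beta-\beta'|\ge|\beta|-|\beta'|\ge\frac{\varepsilon\|x\|^2\|x\|_A^2}{|\beta|}\ge\sqrt{\varepsilon/M}\,\|x\|\,\|x\|_A .$$

It follows that

$$(6)\qquad \varepsilon\|(I-T)(z-T)^{-1}y\|^2\le M\|y\|_A^2,\qquad |z|=1.$$

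Let $y_0,y_1,\ldots$ be a finitely supported sequence in $W$, and let $w_j=Tw_{j-1}+y_j$ with $w_{-1}=0$. Then $\sum w_jz^{-j}=z(z-T)^{-1}\sum y_jz^{-j}$. Parseval's identity and (6) give

$$(7)\qquad 2\varepsilon\sum_j\|(I-T)w_j\|^2\le2M\sum_j\|y_j\|_A^2 .$$

Fix $e\in W$ and put $E_j=\|T^je\|_A^2$, a sequence decreasing to zero. Take $y_j=T^je$ for $j<\nu$ and $y_j=0$ otherwise, so that $w_j=\min(j+1,\nu)T^je$. By (5), the left side of (7) is

$$\sum_j\min(j+1,\nu)^2(E_j-E_{j+1})=\sum_{j<\nu}(2j+1)E_j\ge\nu^2E_{\nu-1}.$$

The right side is at most $2M\nu E_0$. With $\nu=\lceil8M\rceil$ we obtain $E_{\nu-1}\le E_0/4$. QED

**Lemma 2:** For $x\in W$,

$$|(Bx,x)|\le(\Gamma+\varepsilon/\sqrt\lambda)\,\|x\|\,\|x\|_A .$$

**Proof:** Let $x\neq0$, and let $y$ be its orthogonal projection on $R(A)$. Then $\delta=\|x\|_A^2/\|y\|^2$ lies in $[\lambda,\Lambda]$. Since $Bx\in R(A)$,

$$(Bx,x)=(Bx,y)=\varepsilon\|y\|^2+\tfrac12\|x\|_A^2+(Sx,y).$$

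The first two terms total at most $(\varepsilon/\sqrt\lambda+\frac12\sqrt\Lambda)\|x\|\|x\|_A$. Because $iS$ is Hermitian,

$$|(Sx,y)|\le\mu(\delta)\,\|x\|_{A+\delta I}\,\|y\|_{A+\delta I}.$$

Here $\|x\|_{A+\delta I}^2\le2\delta\|x\|^2$ and $\|y\|_{A+\delta I}^2=2\|x\|_A^2$. Hence $|(Sx,y)|\le\gamma\|x\|\|x\|_A$. QED

**Lemma 3:** For $x\in W$, $\ |(Bx,x)|\le2\tau(A,\omega)\|x\|_A^2$.

**Proof:** Let $w=\sum_{j\ge0}T^jx$. Grouping the terms $\tau$ at a time and using (5), we find $\|w\|_A\le2\tau\|x\|_A$. Also $(I-T)w=x$, so $(Bx,x)=(Aw,x)$. QED

When $N(A)=N(D)$, the space $W$ is all of $R(D)$. Taking imaginary parts in Lemma 3 then gives a bound independent of $\omega$:

$$(8)\qquad \tau^*(A)\ge\frac{|(Sx,x)|}{2(Ax,x)}\qquad(Ax\ne0).$$

**Theorem 2:** For every nonzero HPSD matrix, every block partition and every ordering of the blocks:

(i) $\displaystyle\frac{\varepsilon}{2\lambda}\le\tau(A,\omega)\le\frac8\varepsilon\Big(\Gamma+\frac\varepsilon{\sqrt\lambda}\Big)^2$ for $0<\omega<2$;

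(ii) $\displaystyle\frac14\Big(\frac{\operatorname{rank}A}{\operatorname{rank}D}\Big)^{1/2}\le\sqrt\lambda\,\tau^*(A)\le32\,\Gamma$, and the upper bound holds with $\omega=2/(1+2\Gamma\sqrt\lambda)$;

(iii) $\displaystyle\frac\gamma4\le\sup_{\lambda\le\delta\le\Lambda}\sqrt\delta\,\tau^*(A+\delta D)\le32(\gamma+\sqrt\Lambda)$.

**Proof:** Take $D=I$. The upper bound in (i) follows from Lemmas 1 and 2. For the lower bound, choose $x\in W$ whose orthogonal projection on $R(A)$ is an eigenvector for $\lambda$. Then $\operatorname{Re}(Bx,x)\ge\varepsilon\|x\|^2\ge\varepsilon\|x\|_A^2/\lambda$, and Lemma 3 applies.

Setting $\varepsilon=\Gamma\sqrt\lambda$ gives the upper bound in (ii). For the lower bound we use Kahan's determinant argument. Let $\eta=\operatorname{rank}D/\operatorname{rank}A\ge1$. Since $\det T=(1-\omega)^{\operatorname{rank}D}$ and $T$ is the identity on $N(A)$, its spectral radius on $W$ is at least $|1-\omega|^\eta$. Thus $|1-\omega|^{\eta\tau}\le\frac12$. If $\omega>1$, Bernoulli's inequality and $2-\omega\le4\varepsilon$ give

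$$\tau\ge\frac1{8\eta\varepsilon}.$$

If $\omega\le1$, this inequality is trivial. Multiplying it by the lower bound in (i) proves (ii).

For (iii), use primes for the quantities belonging to $A'=A+\delta D$. We have $D'=(1+\delta)D$ and $S'=S$. By (8), $\tau^*(A')\ge\mu(\delta)/2$, which is the lower bound. Also

$$\lambda'\ge\frac\delta{1+\delta},\qquad \Lambda'\le\frac{2\Lambda}{1+\delta},\qquad \mu'(t)=\mu(\delta+(1+\delta)t)\le\frac{\gamma}{2\sqrt{(1+\delta)t}}.$$

Hence $\gamma'\le\gamma/\sqrt{1+\delta}$, and the upper bound follows from (ii). QED

For a fixed matrix and a small shift, the criterion becomes a condition on the null space.

**Corollary:** Fix $A$ and its ordered partition. As $\delta\downarrow0$, the exact order of $\tau^*(A+\delta D)$ is

(a) $1$, if $N(A)=N(D)$;

(b) $\delta^{-1/2}$, if $N(A)\ne N(D)$ and $(Sx,x)=0$ for all $x\in N(A)$;

(c) $\delta^{-1}$, otherwise.

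**Proof:** Take $D=I$ and use primes as before. In case (a), $\lambda'\to\lambda$. In the other cases, $\lambda'=\delta/(1+\delta)$. Always $\gamma'\le2\|S\|/\sqrt{\lambda'}$, so $\tau^*(A')=O(1/\lambda')$. This proves (a) and, with (8), proves (c).

In case (b), write $x=y+z$ with $y\in R(A)$ and $z\in N(A)$. Then

$$|(Sx,x)|=|(Sx,y)+(Sy,z)|\le2\|S\|\lambda^{-1/2}\|x\|\|x\|_A .$$

Thus $\gamma'$ is bounded, and Theorem 2(ii) gives both bounds. QED

Case (a) is the kernel decomposition condition of Lee, Wu, Xu and Zikatanov [2007]. Case (b) can be read in terms of R-matrices. With $D=I$ and $\omega=2$, a null vector $z$ belongs to $R(B^{-1}A)$ exactly when $Sz\perp N(A)$. So the square-root law holds for the small shifts of a singular $A$ precisely when the R-matrix property fails completely at $\omega=2$, the whole null space falling into the range.

A real skew form vanishes on a space spanned by one real vector. This explains why the obstruction is not seen for the Laplacian, whose local null vectors are the constants. For systems, and for equations of higher order, there are several local null vectors. Our plan is to order the unknowns so that the skew forms on them cancel.

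We now specify the elliptic problems. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $V$ be a closed subspace of the real space $H^m(\Omega)^r$ containing $H_0^m(\Omega)^r$, where $m,d,r\ge1$. Let

$$a(u,v)=\sum_{|\alpha|,|\beta|\le m}\int_\Omega a_{\alpha\beta}\,\partial^\alpha u\cdot\partial^\beta v$$

have bounded measurable real matrix coefficients. We assume that on $V$ it is symmetric and nonnegative and satisfies

$$(9)\qquad \|u\|_m^2\le C\big(a(u,u)+\|u\|_0^2\big).$$

Here $\|\cdot\|_j$ and $|\cdot|_j$ are the Sobolev norm and seminorm. By Rellich's theorem, the kernel $V_0$ of $a$ has finite dimension, and $a(u,u)\ge c\operatorname{dist}_{L^2}(u,V_0)^2$ for some $c>0$. Free boundaries are allowed.

For a sequence $h\to0$, let $V_h\subset V$ have a basis $\varphi_1,\dots,\varphi_n$ with these properties:

(F1) $\varphi_i$ is supported in a ball of radius $Ch$ about a point $p_i\in\Omega$. Any ball of radius $h$ contains $p_i$ for at most $C$ indices $i$.

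(F2) $\|\varphi_i\|_0+h^m\|\varphi_i\|_m\le Ch^{d/2}$. There are real functions $\psi_i$, supported in the same balls, with $\|\psi_i\|_0\le Ch^{-d/2}$ and $\int_\Omega\varphi_i\cdot\psi_j=\delta_{ij}$.

(F3) $V_0\subset V_h$, and $\operatorname{dist}_{H^m}(v,V_h)\to0$ for each $v\in V$.

These are the usual properties of conforming elements on quasi-uniform, shape-regular meshes. The scaling in (F2) has no effect on point SOR. We call the basis *separated* if each $\varphi_i$ has only one nonzero component. This is automatic when $r=1$.

Set $A_{ij}=h^{2m-d}a(\varphi_i,\varphi_j)$. From here on $h$ is sufficiently small, and $\tau$ refers to point SOR. The signs $\lesssim$ and $\asymp$ allow constants independent of $h$, of $\omega$, and of the ordering.

To $x\in\mathbb R^n$ associate $u=\sum x_i\varphi_i$ and the rescaled function $U(y)=(\mathcal Eu)(hy)$ on $\mathbb R^d$. Here $\mathcal E$ is the extension operator of Stein [1970], which is bounded on both $L^2$ and $H^m$, applied to each component. For $\rho\ge1$ put

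$$[x]_\rho^2=\rho^{-m}\|x\|^2+\rho^m\|x\|_A^2,\qquad [U]_\rho^2=\rho^{-m}\|U\|_0^2+\rho^m|U|_m^2 .$$

**Lemma 4:** Under these assumptions:

(i) $\|A\|\lesssim1$. Principal submatrices belonging to points $p_i$ within distance $O(h)$ of one another are uniformly positive definite. In particular, $D\asymp I$.

(ii) $\Lambda\asymp1$ and $\lambda\asymp h^{2m}$. In every ordering, $\tau^*(A)\gtrsim h^{-m}$.

(iii) $[U]_\rho\lesssim[x]_\rho$ for $1\le\rho\le1/h$. Also $x_i=\ell_i(U)$, where $\ell_i$ is a uniformly bounded functional on $L^2$ of a ball of bounded radius about $p_i/h$.

(iv) Suppose that $\Theta\ge1$ and that an ordering satisfies

$$(10)\qquad |(Sx,x')|\lesssim\Theta\,[x]_\rho[x']_\rho\qquad(x,x'\in\mathbb R^n,\ 1\le\rho\le1/h).$$

Then $\tau(A,\omega)\lesssim\Theta h^{-m}$ whenever $\varepsilon\asymp\Theta h^m$.

**Proof:** By (F1) and (F2), $\|u\|_0^2\asymp h^d\|x\|^2$ and $\|u\|_m^2\lesssim h^{d-2m}\|x\|^2$. Hence $\|A\|\lesssim1$. If the support of $u$ has diameter $O(h)$, then $\|u\|_0\lesssim h^m\|u\|_m$. This follows by integrating $m$ times along a direction in which $\Omega$ is locally an epigraph. Now (9) gives $a(u,u)\gtrsim h^{-2m}\|u\|_0^2$, which proves (i).

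It follows that $\Lambda\asymp1$ and

$$\lambda\asymp h^{2m}\min_{u\in V_h\setminus V_0}\frac{a(u,u)}{\operatorname{dist}_{L^2}(u,V_0)^2}.$$

The minimum is at least $c$. It is bounded above by approximating one fixed $v\notin V_0$. Since the nullity of $A$ is bounded, Theorem 2(ii) completes (ii).

For (iii), we have $\|U\|_0\lesssim\|x\|$ and, by (9),

$$(11)\qquad |U|_m^2\lesssim h^{2m-d}\|u\|_m^2\lesssim\|x\|_A^2+h^{2m}\|x\|^2\le\rho^{-m}[x]_\rho^2 .$$

The functional $\ell_i$ is integration against $h^d\psi_i(hy)$, extended by zero.

For (iv), given $\delta\in[\lambda,\Lambda]$, choose $\rho\in[1,1/h]$ with $\rho^{-2m}\asymp\delta$. For a complex vector $z=x+ix'$,

$$|(Sz,z)|=2|(Sx,x')|\lesssim\Theta\,\delta^{-1/2}((A+\delta D)z,z).$$

Thus $\Gamma\lesssim\Theta$, and Theorem 2(i) applies. QED

The next observation reduces the choice of an ordering to a choice of signs. We keep the original labels on the unknowns. In any ordering, for $i\ne j$, $S_{ij}$ equals $\frac12A_{ij}$ if $i$ comes after $j$, and $-\frac12A_{ij}$ if $i$ comes before $j$.

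**Lemma 5:** Let $S_j=\frac12\sum_{i<j}A_{ji}(e_je_i^T-e_ie_j^T)$, the $e_i$ being the coordinate vectors. For any signs $\sigma_j=\pm1$ there is an ordering in which $S=\sum_j\sigma_jS_j$.

**Proof:** Build a list by inserting $j=1,\dots,n$ in turn, at the back if $\sigma_j=1$ and at the front otherwise. For $i<j$, the index $j$ comes after $i$ exactly when $\sigma_j=1$. QED

We choose the signs by applying, on every dyadic scale, the linear-dependence rounding of Beck and Fiala [1981] and Bárány and Grinberg [1981]. Put

$$\theta(\rho)=\begin{cases}1,&m<d,\\ \log_2(2\rho),&m=d,\\ \rho^{m-d},&m>d.\end{cases}$$

**Lemma 6:** Let $y_1,\dots,y_n\in\mathbb R^d$, with at most $C_0$ of them, counting repetitions, in any unit cube. Let $O_j$ be the ball of radius $C_0$ about $y_j$, and let $s_j$ be a real bilinear form on $L^2(O_j)^r$ of norm at most $C_0$. There are signs $\sigma_j$ such that

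$$(12)\qquad \Big|\sum_j\sigma_js_j(U,U')\Big|\le C\,\theta(\rho)\,[U]_\rho[U']_\rho$$

for all $\rho\ge1$ and $U,U'\in H^m(\mathbb R^d)^r$. The constant $C$ depends only on $C_0,m,d,r$. If $m=d$ and each $s_j$ vanishes on pairs of constant functions, then $\theta$ may be replaced by $1$.

**Proof:** Let $\Pi$ be the space of $\mathbb R^r$-valued polynomials of degree less than $m$, and let $\kappa=(\dim\Pi)^2$. A cube of level $l\ge0$ is a half-open dyadic cube of side $2^l$. After a translation, all the points lie in one cube of some level $J$. Call a number fractional if it lies in $(-1,1)$.

Starting with $\sigma^{(-1)}=0$, we construct $\sigma^{(l)}\in[-1,1]^n$ so that, for every cube $Q$ of level $l$,

$$(13)\qquad \sum_{y_j\in Q}\sigma_j^{(l)}s_j=0\quad\text{on }\Pi\times\Pi,$$

and at most $\kappa$ entries belonging to $Q$ are fractional.

The vector $\sigma^{(l-1)}$ already satisfies the $\kappa$ homogeneous equations (13). If more than $\kappa$ entries in $Q$ are fractional, these equations have a nonzero solution supported on those entries. Move along it until another entry reaches $\pm1$, and repeat. Entries equal to $\pm1$ are never changed. Nothing changes after level $J$. Obtain $\sigma$ by rounding the remaining fractional entries arbitrarily.

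It suffices to prove (12) for $\rho=2^k$. Write

$$(14)\qquad \sigma=\sum_{l=0}^k\big(\sigma^{(l)}-\sigma^{(l-1)}\big)+\big(\sigma-\sigma^{(k)}\big).$$

In each cube of level $l$, the $l$th difference satisfies (13) and has at most $\max(C_0,2^d\kappa)$ nonzero entries. The last term has at most $\kappa$ nonzero entries in each cube of level $k$. All entries are at most $2$ in modulus.

Let $Q$ have side $t=2^l$, and let $Q^+$ be the concentric cube of side $(1+2C_0)t$. On $Q^+$ write $U=\pi+v$, where $\pi$ is the $L^2(Q^+)$ projection on $\Pi$. For $y_j\in Q$,

$$(15)\qquad \|\pi\|_{0,O_j}\lesssim t^{-d/2}\|U\|_{0,Q^+},\qquad \|v\|_{0,O_j}\lesssim t^{\alpha}|U|_{m,Q^+},\qquad \alpha=\max\Big(\frac m2,\,m-\frac d2\Big).$$

The first bound is equivalence of norms on $\Pi$, after scaling. For the second, the Sobolev and Bramble–Hilbert inequalities (Brenner and Scott [2008]) give

$$\|v\|_{L^q(Q^+)}\lesssim t^{m-d/2+d/q}|U|_{m,Q^+},$$

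where we take $q=2d/(d-m)$ if $m<d$, and $q=\infty$ otherwise. Hölder's inequality on $O_j$ then gives (15).

Decompose $U'=\pi'+v'$ in the same way. For the $l$th difference in (14), the terms $s_j(\pi,\pi')$ cancel within $Q$. Estimate the other three products by (15) and sum over $Q$, using Cauchy's inequality and the bounded overlap of the cubes $Q^+$. The contribution of this difference is at most a constant times

$$t^{\alpha-d/2}\big(\|U\|_0|U'|_m+|U|_m\|U'\|_0\big)+t^{2\alpha}|U|_m|U'|_m .$$

This in turn is at most a constant times

$$(16)\qquad \big(t^{\alpha-d/2}+t^{2\alpha}\rho^{-m}\big)[U]_\rho[U']_\rho .$$

The last term of (14) obeys the same bound with $t=\rho$, except that the polynomial terms no longer cancel. They contribute at most a constant times

$$\rho^{-d}\|U\|_0\|U'\|_0\le\rho^{m-d}[U]_\rho[U']_\rho.$$

Now $\alpha-d/2$ is negative for $m<d$ and equals $m-d$ otherwise, while $2\alpha-m=\max(0,m-d)$. Summing over $t=1,2,4,\dots,\rho$ proves (12).

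Finally, suppose that $m=d$ and that $s_j$ vanishes on pairs of constants. Subtracting means and using Poincaré's inequality on $O_j$, we have

$$|s_j(f,g)|\lesssim\|\nabla f\|_{0,O_j}\|g\|_{0,O_j}+\|f\|_{0,O_j}\|\nabla g\|_{0,O_j}.$$

The argument for (15), with the embedding $H^{d-1}\subset L^{2d}$, gives

$$\|\nabla\pi\|_{0,O_j}\lesssim t^{-d/2-1}\|U\|_{0,Q^+},\qquad\|\nabla v\|_{0,O_j}\lesssim t^{(d-1)/2}|U|_{m,Q^+}.$$

Since $\alpha=d/2$, each term of (16) gains a factor $t^{-1/2}$. The sum over levels is then bounded. QED

**Theorem 3:** For every elliptic problem as above and every basis satisfying (F1)–(F3), there is an ordering in which point SOR satisfies

$$h^{-m}\lesssim\tau^*(A)\lesssim\theta(1/h)\,h^{-m}.$$

The upper bound holds for any $\omega$ with $2-\omega\asymp\theta(1/h)h^m$. If $m=d$ and the basis is separated, $\theta$ may be replaced by $1$. In particular, $\tau^*(A)\asymp h^{-m}$ in this ordering when $m<d$, and when $m=d$ with a separated basis.

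**Proof:** The lower bound is Lemma 4(ii). Let $\ell(U)=(\ell_1(U),\dots,\ell_n(U))^T$, and define

$$s_j(U,U')=(S_j\ell(U),\ell(U')),\qquad y_j=p_j/h.$$

Since $A_{ij}=0$ unless $|y_i-y_j|\lesssim1$, these forms satisfy the hypotheses of Lemma 6. Take the signs from that lemma and the ordering from Lemma 5. Lemma 4(iii) gives (10) with $\Theta=\theta(1/h)$, and Lemma 4(iv) gives the upper bound.

Now let $m=d$ and let the basis be separated. Place all unknowns of the first component first, then those of the second, and so on. Within each component, use the construction just given with $r=1$ and the corresponding principal submatrix. The forms $s_j$ are skew and scalar, so they vanish on pairs of constants. These parts of $S$ therefore satisfy (10) with $\Theta=1$.

The rest of $(Sx,x')$ is a sum of terms $\pm\frac12(Ax^{(k)},x'^{(l)})$ with $k\ne l$, where a superscript selects the unknowns of one component. Discarding components cannot increase $\|u\|_m$, so (11) gives $\|x^{(k)}\|_A\lesssim\rho^{-m/2}[x]_\rho$. Also

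$$\|x'^{(l)}\|_A\lesssim\|x'\|\le\rho^{m/2}[x']_\rho.$$

Hence these terms satisfy (10) with $\Theta=1$ as well. QED

The construction visits $O(h^{-d})$ cubes and does a bounded amount of linear algebra in each. Given $A$ and the values of the $\ell_i$ on $\Pi$, it takes $O(h^{-d})$ operations in exact arithmetic. The ordering is chosen once, and it does not depend on $b$.

We next show that the change of exponent at $m=d$ cannot be avoided.

**Theorem 4:** Whenever $m>d$, there are a positive definite, constant-coefficient problem with $r=2$ and bases satisfying (F1)–(F3) such that $\tau^*(A)\gtrsim h^{d-2m}$ in every ordering.

**Proof:** Let $\Omega=(0,1)^d$, $V=H_0^m(\Omega)^2$, and

$$a(u,v)=\sum_{|\alpha|=m}\int_\Omega\partial^\alpha u\cdot\partial^\alpha v.$$

Let $1/h$ be an integer, and let $b_i$ be the uniform tensor-product B-splines of degree $m$ supported in $\overline\Omega$, with centers $p_i$. The functions $(b_i,0)$ and $(0,b_i)$ satisfy (F1)–(F3).

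Choose a spline $b_0$ nearest the center of $\Omega$, and let $\mathcal N$ index the other splines whose supports overlap its support. Then $b_0+\sum_{\mathcal N}b_i=1$ on that support. Put

$$\chi_1=(b_0,b_0),\qquad\chi_2=(0,b_0),\qquad\chi_3=\Big(0,\sum_{i\in\mathcal N}b_i\Big).$$

In the basis, replace $(b_0,0)$ by $\chi_1$, and replace one function $(0,b_i)$ with $i\in\mathcal N$ by $\chi_3$. This is a fixed invertible change among a bounded number of neighbors, so (F1)–(F3) persist. With $\beta=a(\chi_2,\chi_2)\asymp h^{d-2m}$,

$$a(\chi_1,\chi_2)=\beta,\qquad a(\chi_1,\chi_3)=a(\chi_2,\chi_3)=-\beta.$$

Fix $f\in C_c^\infty(\Omega)$ equal to $1$ near the center, and let $f_h=\sum f(p_i)b_i$. Its derivatives of order $m$ are bounded, since their spline coefficients are difference quotients of $f$. Let $x$ and $x'$ be the coefficient vectors of

$$(f_h,0)=\chi_1-\chi_2+\sum_{i\ne0}f(p_i)(b_i,0),$$

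$$(0,f_h)=\chi_2+\chi_3+\sum_{i\notin\mathcal N\cup\{0\}}f(p_i)(0,b_i).$$

Then $\|x\|_A^2+\|x'\|_A^2\lesssim h^{2m-d}$.

Each term of either sum is $a$-orthogonal to every term of the other expansion. Only the $\chi$'s therefore contribute to $(Sx',x)$. In a given ordering, let $\sigma_{kl}$ be $1$ if $\chi_k$ comes after $\chi_l$, and $-1$ otherwise. Then

$$2(Sx',x)=h^{2m-d}\beta\,(\sigma_{12}-\sigma_{13}+\sigma_{23}).$$

A sum of three signs has modulus at least one. Apply (8) to $x+ix'$. QED

This obstruction belongs to the basis rather than to the space $V_h$. Changing the basis supplies continuous parameters, with which the local skew forms can be cancelled exactly.

**Theorem 5:** For every elliptic problem as above, with any $m,d,r$, a basis satisfying (F1)–(F3) can be divided into patches of bounded size and diameter $O(h)$ with the following property. For every order of the patches, there is a change of basis within each patch, uniformly bounded together with its inverse, after which point SOR has $\tau(A,\omega)\asymp h^{-m}$ for $2-\omega\asymp h^m$.

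**Proof:** Work in the rescaled domain $\Omega/h$. Choose a maximal set of centers at distance at least $1$ from the boundary and at least $C_1$ from one another. Take the constant $C_1$ so large that no support meets two of the unit balls $G_j$ about these centers. Assign a basis function to patch $j$ if its support meets $G_j$. Assign every other basis function to a nearest center, and discard empty patches. Since $\Omega$ is Lipschitz, every point of $\Omega/h$ is within a bounded distance of a center. The patches therefore have bounded diameter and size.

Treat the patches, in the given order, as blocks. Write the corresponding matrix $S$ as $\sum S_j$, where $S_j$ contains the couplings between patch $j$ and earlier patches. As before, $s_j(U,U')=(S_j\ell(U),\ell(U'))$ is a bounded skew form on $L^2(O_j)^r$, for a ball $O_j\supset G_j$ of bounded radius.

Let $\pi_jx\in\Pi$ be the $L^2(G_j)$ projection of $U$. It depends only on the entries of $x$ in patch $j$. By equivalence of norms on $\Pi$ and the Bramble–Hilbert inequality,

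$$\|\pi_jx\|_{0,O_j}\lesssim\|U\|_{0,G_j},\qquad\|U-\pi_jx\|_{0,O_j}\lesssim|U|_{m,O_j}.$$

Define a real skew-symmetric matrix $K$ by

$$(Kx,x')=-\sum_js_j(\pi_jx,\pi_jx').$$

It is block diagonal, with uniformly bounded blocks $K_j$. Summing the local estimates, we obtain

$$(17)\qquad |((S+K)x,x')|\lesssim\|U\|_0|U'|_m+|U|_m\|U'\|_0\lesssim[x]_\rho[x']_\rho,\qquad1\le\rho\le1/h.$$

It remains to realize $S+K$ as the skew part of a point splitting. Let $M_j=\frac12A_{jj}+K_j$, where $A_{jj}$ is the diagonal block of patch $j$. By Lemma 4(i), $M_j$ is bounded and has uniformly positive definite symmetric part. Its leading principal submatrices thus have uniformly bounded inverses. Gaussian elimination gives $M_j=X_jY_j$, with $X_j$ lower triangular and $Y_j$ unit upper triangular. As the order of $M_j$ is bounded, $Y_j$ and $Y_j^{-1}$ are uniformly bounded.

Let $Z=\operatorname{diag}(Y_j^{-1})$. The matrix

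$$Z^T\big(\tfrac12A+S+K\big)Z$$

is block lower triangular, and its diagonal blocks $Y_j^{-T}X_j$ are lower triangular. Its symmetric part is $\frac12\tilde A$, where $\tilde A=Z^TAZ$. A lower triangular matrix is determined by its symmetric part, so this matrix is $\frac12\tilde D-\tilde L$ for the point splitting of $\tilde A$. Hence $\tilde S=Z^T(S+K)Z$.

The basis defined by $Z$ satisfies (F1)–(F3), and (17) gives (10) for it with $\Theta=1$. Parts (ii) and (iv) of Lemma 4 finish the proof. QED

Two questions about orderings remain open. We do not know whether the logarithm in Theorem 3 is needed when $m=d$ and the basis is not separated. We also do not know the best exponent for separated bases when $m>d$, since the basis in Theorem 4 mixes components. Our lower bounds concern the number of sweeps needed to halve the worst error; we do not assert corresponding bounds for the spectral radius.

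Some care in ordering is necessary even for standard elements on the unit square. For example, take clamped plane elasticity,

$$a(u,v)=\int\nabla u:\nabla v+c\int\operatorname{div}u\,\operatorname{div}v,\qquad c>0,$$

with the piecewise linear hat functions $b_i$ of a square grid cut by parallel diagonals. The coupling between the two components is

$$G_{ij}=c\int\partial_1b_i\,\partial_2b_j.$$

Integration by parts shows that $G$ is symmetric, and its diagonal entries all equal $c$ or all equal $-c$. Visit the nodes in any order, relaxing the first and then the second component at each. Let $x$ and $x'$ represent the interpolants of $(f,0)$ and $(0,f)$, where $0\ne f\in C_c^\infty(\Omega)$. Their energies are bounded. In $(Sx',x)$ the terms $(i,j)$ and $(j,i)$ cancel for $i\ne j$, leaving

$$2|(Sx',x)|=c\sum_if(p_i)^2\asymp h^{-2}.$$

By (8), $\tau^*\gtrsim h^{-2}$.

For a scalar example, take the clamped plate, $a(u,v)=\int\Delta u\,\Delta v$, with uniform biquadratic B-splines. Order their indices $i=(i_1,i_2)$ lexicographically. Here $A_{ij}=t_{i-j}$, and summing $t_l$ over $l_2$ gives the stencil $(1,-4,6,-4,1)$. Thus the vector $w=\sum_{l\succ0}t_l\,l$ has first component $-2$. Choose $0\ne g\in C_c^\infty(\Omega)$, and put $x_i=(w\cdot\nabla g)(p_i)$ and $x_i'=g(p_i)$. Then $\|x\|_A^2+\|x'\|_A^2\lesssim h^2$, while Taylor expansion gives

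$$(Sx',x)=-h\sum_i(w\cdot\nabla g)(p_i)^2+O(h).$$

By (8), $\tau^*\gtrsim h^{-3}$. The comparison with Theorem 3 is as follows.

| Problem | Gauss–Seidel, any ordering | SOR, ordering above, any $\omega$ | SOR, ordering of Theorem 3 |
|---|---|---|---|
| Plane elasticity | $\gtrsim h^{-2}$ | $\gtrsim h^{-2}$ | $\asymp h^{-1}$ |
| Plate | $\gtrsim h^{-4}$ | $\gtrsim h^{-3}$ | $\asymp h^{-2}$ |

## References

L. M. Adams, R. J. LeVeque and D. M. Young [1988].
Analysis of the SOR iteration for the 9-point Laplacian.
SIAM J. Numer. Anal., 25, 1156–1180.

I. Bárány and V. S. Grinberg [1981].
On some combinatorial questions in finite-dimensional spaces.
Linear Algebra Appl., 41, 1–9.

J. Beck and T. Fiala [1981].
"Integer-making" theorems.
Discrete Appl. Math., 3, 1–8.

S. C. Brenner and L. R. Scott [2008].
The Mathematical Theory of Finite Element Methods, third edition.
Springer.

G. J. Fix and K. Larsen [1971].
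On the convergence of SOR iterations for finite element approximations to elliptic boundary value problems.
SIAM J. Numer. Anal., 8, 536–547.

P. R. Garabedian [1956].
Estimation of the relaxation factor for small mesh size.
Math. Tables Aids Comput., 10, 183–185.

W. Hackbusch [1994].
Iterative Solution of Large Sparse Systems of Equations.
Springer.

W. Kahan [1958].
Gauss–Seidel methods of solving large systems of linear equations.
Ph.D. thesis, University of Toronto.

H. B. Keller [1965].
On the solution of singular and semidefinite linear systems by iteration.
SIAM J. Numer. Anal., 2, 281–290.

Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov [2007].
Robust subspace correction methods for nearly singular systems.
Math. Models Methods Appl. Sci., 17, 1937–1963.

P. Oswald [1994].
On the convergence rate of SOR: a worst case estimate.
Computing, 52, 245–255.

P. Oswald and W. Zhou [2017].
Random reordering in SOR-type methods.
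Numer. Math., 135, 1207–1220; arXiv:1510.04727.

S. V. Parter [1959].
On "two-line" iterative methods for the Laplace and biharmonic difference equations.
Numer. Math., 1, 240–252.

R. Schreiber [1982].
Generalized iterative methods for semidefinite linear systems.
Manuscript NA-82-03, Computer Science Department, Stanford University.

E. M. Stein [1970].
Singular Integrals and Differentiability Properties of Functions.
Princeton University Press.

D. Wei [2021].
Diffusion and mixing in fluid flow via the resolvent estimate.
Sci. China Math., 64, 507–518.

D. M. Young [1954].
Iterative methods for solving partial difference equations of elliptic type.
Trans. Amer. Math. Soc., 76, 92–111.
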